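# Limits of Delay-Independent Synchronization of Manipulable Teleoperators With Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper investigates how fast an infinitely manipulable teleoperator can synchronize when its controller does not know the bound $h$ on the time-varying communication delay. The cost $J(h)$ is the worst-case integral of the position error after a brief push, in the linearization at rest. For Wang's delay-independent teleoperator, with gravity compensated and correct inertia estimates, we show that $J(h)$ has exact order $he^{\lambda h}$, where $\lambda$ is the coupling gain. We then consider all time-invariant teleoperators whose two stations are strictly proper and stable and whose loop is marginally stable for constant delays. In this class, infinite manipulability forces exponential cost if the stations are finite-dimensional. With arbitrary memory, manipulability with degree $k$ forces $J(h)\ge ch^{1+k}$. If the master transmits one signal per joint and the degree is one in every direction, even $J(h)=O(h^2\ln h)$ is impossible. The exponent of the logarithm is sharp: for each $\beta>1$, adding one heavy-tailed filter to Wang's controller gives $J(h)=O(h^2\ln^\beta h)$. The new controller retains degree-one manipulability, static torque reflection, and global synchronization of the nonlinear robots under unknown inertia and arbitrary bounded delays.

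**Index Terms**—Infinite manipulability, bilateral teleoperation, time-varying delay, performance limitations, adaptive control.

## I. Introduction

A teleoperator should stay wherever its operator leaves it, and its two robots should come to agreement soon after being released. The first requirement was formalized as infinite manipulability by Wang [1], following Wang and Xie [2]. The second is made difficult by communication delay. Scattering-based controllers tolerate arbitrary constant delay [3], whereas designs for time-varying delay often choose their gains from a known delay bound [4]. Theorem 5 of [1] removes this dependence. One adaptive controller gives free-motion synchronization and degree-one manipulability under all bounded, piecewise uniformly continuous delays. An extension to closed-architecture robots appears in [5]. These guarantees are asymptotic and leave open how long synchronization takes.

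The outer loop in [1] is a delayed consensus system. Convergence of such systems is well understood [6], [7], and rate estimates are given in, e.g., [8]–[10]. These estimates can deteriorate very quickly. For a long constant delay $h$ and coupling gain $\lambda$, the one in [10] gives a contraction factor $1-e^{-3\lambda h}$ per time $3h$. They are sufficient bounds for particular protocols, and do not tell whether another controller could be fast while remaining manipulable. The closest slowdown phenomenon that we know of is the exponentially long transient oscillation of two delay-coupled neurons in a bistable network [11].

In this paper, we fix the controller and determine how its synchronization cost $J(h)$ must grow with the delay bound. The cost is defined for the linearization at rest. The lower bounds concern the *admissible* teleoperators of Sec. II, whose main restrictions are time invariance and stability of each station when the channel is frozen. The results are as follows.

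| Admissible teleoperator | Cost for large $h$ |
|---|---|
| Controller of [1] (Theorem 1) | $\Theta(he^{\lambda h})$ |
| Any finite-dimensional, infinitely manipulable one (Theorem 2) | at least $e^{ch}$ |
| Any one with degree $k$ (Theorem 3) | at least $ch^{1+k}$ |
| Any one with full degree one and one master signal per joint (Theorem 3) | not $O(h^2\ln h)$ |
| New controller, in the preceding class, for any $\beta>1$ (Theorem 4) | $O(h^2\ln^\beta h)$ |

The two upper bounds assume compensated gravity and a rest state with correct inertia estimates. Asymptotic synchronization under the new controller holds for arbitrary initial estimates.

The mechanism is simple. If neither station can remember a position by itself, a manipulable teleoperator must remember it in the signals circulating between the stations. A varying delay can make two different positions circulate in turn, and they merge only through what a station remembers from about $h$ seconds earlier. That memory is exponentially weak in a stable finite-dimensional station. The new controller makes it nearly as strong as degree-one manipulability permits. To our knowledge, neither these limits nor this design has been reported before.

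## II. Preliminaries

### A. Equations of Motion and Communication Channel

The master ($i=1$) and the slave ($i=2$) obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+f_i, \tag{1}$$
where $q_i\in\mathbb R^m$, $\tau_i$ is the control torque, and $f_i$ is the external torque. Gravity is absent or exactly compensated. We assume the usual properties of revolute robots.

*Property 1:* $M_i$ is symmetric, bounded, and uniformly positive definite.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot z+C_iz=Y_i(q_i,\dot q_i,z,\dot z)\vartheta_i$, where $\vartheta_i$ is constant, $Y_i$ is smooth, and $\|Y_i\|\le C(|\dot z|+|\dot q_i||z|)$.

A *station* is a robot together with its local controller. Write $j=3-i$. Station $i$ transmits a vector $y_i$ and receives
$$u_i(t)=y_j(\sigma_i(t)),\qquad t-h\le\sigma_i(t)\le t, \tag{2}$$
where $\sigma_i$ is Borel measurable. Our lower bounds use only piecewise affine delays, which belong to the class in [1]. As there, messages may arrive out of order.

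The position error is $e=q_2-q_1$. Positive constants $c,C$ may depend on the robots and the controller, but not on $h$ or the delays.

### B. Manipulability and Synchronization Cost

We consider time-invariant stations whose linearization at a synchronized rest state is
$$y_i=G_i*u_i+B_i*f_i,\qquad q_i=E_i*u_i+D_i*f_i. \tag{3}$$
The kernels are causal matrix functions, so the stations are strictly proper. The dimensions of $y_1,y_2$ are arbitrary, and the use of force sensors is allowed. Laplace transforms are denoted by the same letters with argument $p$. Set
$$L(p)=G_1(p)G_2(p),\qquad H(p,\zeta)=E_2(p)-\zeta E_1(p)G_2(p).$$
Without delay, the transfer matrix from $f_1$ to $q_1+q_2$ is
$$\mathcal G(p)=H(p,-1)[I-L(p)]^{-1}B_1(p)+D_1(p). \tag{4}$$
A *tap* is an input $f_1$ supported in $[0,1]$ with $|f_1|\le1$, applied from rest with $f_2=0$.

*Definition 1:* The teleoperator is *admissible* if the following conditions hold.

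- (A1) All kernels in (3) are integrable.
- (A2) For every constant delay $T\ge0$, $\det[I-e^{-2pT}L(p)]\neq0$ whenever $\operatorname{Re}p\ge0$ and $p\ne0$.
- (A3) Without delay, $y_1$ and $y_2$ remain bounded after every tap.

Condition (A1) says that a station does not run away under bounded torque when its incoming message freezes. Conditions (A2) and (A3) are what we mean by marginal stability of the loop. The next definition expresses the count of pure integrators used in [1].

*Definition 2:* The teleoperator is *infinitely manipulable with degree* $k\ge1$ if $p^k\mathcal G(p)\to\mathcal G_0\ne0$ as $p\to0$ in $\operatorname{Re}p\ge0$. The degree is *full* if $\mathcal G_0$ is nonsingular.

*Definition 3:* The *synchronization cost* is
$$J(h)=\sup\int_0^\infty|e(t)|\,dt\in[0,\infty],$$
where $e$ is generated by (2) and (3), and the supremum is over all taps and all delays bounded by $h$.

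The function $J$ is nondecreasing. Lower bounds on it also constrain any nonlinear teleoperator with linearization (3). Indeed, if $\int|e|\le\epsilon\bar J$ for all such delays and all taps scaled by a small $\epsilon$, then Fatou's lemma gives $\bar J\ge J(h)$.

### C. Input-Output Properties of Delayed Averaging

Both controllers studied below lead to
$$\xi_i(t)=\int_0^\infty g_i(\theta)\,\xi_j(\sigma_i(t-\theta))\,d\theta+w_i(t),\qquad t\ge0, \tag{5}$$
where $g_1,g_2$ are positive probability densities on $[0,\infty)$. Let $\Omega(t)$ be the diameter of the set of values taken by $\xi_1$ and $\xi_2$ on $[t-h,t]$. Call a scalar pair $(\xi_1,\xi_2)$ *free* if $|\xi_i|\le1$ on $\mathbb R$ and (5) holds with $w=0$.

*Lemma 1:* Suppose that $\Phi$ is nonincreasing and that $\Omega\le\Phi$ on $\mathbb R$ for all free pairs and all delays bounded by $h$. Let $\bar w_n=\max_i\sup_{[n,n+1)}|w_i|$ be finite for each $n$. Then the solution of (5) that vanishes for $t<0$ satisfies
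$$|\xi_i(t)|\le C\sum_{0\le n\le t}\bar w_n,\qquad \Omega(t)\le C\sum_{0\le n\le t}\Phi(t-n-1)\bar w_n. \tag{6}$$
In particular, if $\int_0^\infty\Phi<\infty$, then $\Omega$ is bounded when $w$ is bounded, and $\Omega\to0$ when $w\to0$.

*Proof:* Put $\mu_t=\max_i\int_0^tg_i<1$. On $[0,t]$ the integral operator in (5) has norm at most $\mu_t$, so there is a unique locally bounded solution.

Suppose first that $w$ is supported in $[n,n+1)$. On that interval $|\xi_i|\le\bar w_n/(1-\mu_1)$. The supremum of $\max_i|\xi_i|$ on $[n+1,t]$ is at most $\mu_{t-n}$ times its supremum on $[n,t]$, so the same bound holds at all times. After scaling and a shift by $n+1$, each coordinate is a free pair. Summing over $n$ gives (6). ∎

## III. Synchronization Cost of Wang's Teleoperator

Let $s_i=\dot q_i-z_i$ and $y_i=\xi_i=\dot q_i+\alpha q_i$. The controller of [1], which uses the adaptive structure of [12], is
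$$\begin{aligned}
\tau_i&=-Ks_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i,\\
\dot z_i&=-\alpha\dot q_i+\lambda_{\mathcal M}s_i-\lambda(\xi_i-r_i),
\end{aligned} \tag{7}$$
with $r_i=u_i$. Here $\alpha,\lambda,\lambda_{\mathcal M}>0$, and $K,\Gamma_i$ are symmetric positive definite. The closed loop satisfies
$$\begin{aligned}
M_i\dot s_i+C_is_i&=-Ks_i+Y_i(\hat\vartheta_i-\vartheta_i)+f_i,\\
\dot\xi_i&=-\lambda(\xi_i-r_i)+\lambda_{\mathcal M}s_i+\dot s_i.
\end{aligned} \tag{8}$$
Thus (5) holds with $g_i(\theta)=\lambda e^{-\lambda\theta}$, and
$$\dot w_i+\lambda w_i=\dot s_i+\lambda_{\mathcal M}s_i,\qquad \dot e+\alpha e=\xi_2-\xi_1. \tag{9}$$

At a rest state with $\hat\vartheta_i=\vartheta_i$, the first equation of (8) linearizes to $M_i\dot s_i+Ks_i=f_i$. Hence $\bar w_n\le Ce^{-cn}$ after a tap, and
$$G_i=g_i(p)I,\quad B_i=\frac{p+\lambda_{\mathcal M}}{p+\lambda}(pM_i+K)^{-1},\quad E_i=\frac{G_i}{p+\alpha},\quad D_i=\frac{B_i}{p+\alpha}. \tag{10}$$

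The model (10) is admissible for *any* positive densities $g_i$ with mean $1/\lambda$. Condition (A1) is clear, (A2) follows from $|g_i(p)|<1$ for $\operatorname{Re}p\ge0$, $p\neq0$, and (A3) follows from (6). Since $1-g_1(p)g_2(p)\sim2p/\lambda$, the model has full degree one, with
$$\mathcal G_0=(\lambda_{\mathcal M}/\alpha)K^{-1}. \tag{11}$$

*Theorem 1:* For the controller (7) with $r_i=u_i$, linearized at a rest state with $\hat\vartheta_i=\vartheta_i$, and all sufficiently large $h$,
$$c\,he^{\lambda h}\le J(h)\le C\,he^{\lambda h}.$$

*Proof:* We begin with the upper bound. A free pair satisfies $\dot\xi_i=\lambda(u_i-\xi_i)$ for almost all $t\ge0$. By the maximum principle, the smallest closed interval containing both signals on $[t-h,t]$ also contains all their later values. Normalize this interval at $t=0$ to be $[0,1]$.

There is $t_0\in[0,h]$ such that $\xi_1(t_0)$ and $\xi_1(t_0+h)$ are both at least $1/2$ or both at most $1/2$. If $t_0=0$ fails, take a time at which $\xi_1=1/2$. By symmetry, assume the first alternative. Since $\dot\xi_1\ge-\lambda\xi_1$,
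$$\xi_1\ge\tfrac12e^{-\lambda h-1}\quad\text{on }[t_0,\ t_0+2h+1/\lambda].$$
The input $u_2$ obeys the same bound from $t_0+h$ to the end of this interval. On its last $h$ time units, both signals are therefore at least $\frac12(1-e^{-1})e^{-\lambda h-1}\ge e^{-\lambda h}/9$. By iteration, Lemma 1 applies with
$$\Phi(t)=2\left(1-e^{-\lambda h}/9\right)^{\lfloor t_+/(3h+1/\lambda)\rfloor},$$
where $t_+=\max\{t,0\}$. Equations (6) and (9) give $\int|e|\le\alpha^{-1}\int\Omega\le Che^{\lambda h}$.

For the lower bound, choose a smooth $\chi\not\equiv0$ supported in $(0,1)$, and let $s_1=\dot\chi+\lambda\chi$. For small $\chi$, the input $f_1=M_1\dot s_1+Ks_1$ is a tap. It gives $w_1=\dot\chi+\lambda_{\mathcal M}\chi$ and $w_2=0$.

Now fix $t_0$ with $w_1(t_0)\ne0$, put $t_n=t_0+nh$, and let $\sigma_1=\sigma_2=t_n$ on $[t_n,t_{n+1})$ for every integer $n$. For $h\ge1$, the difference $\Delta=\xi_2-\xi_1$ satisfies $\Delta(t_1)=(1-e^{-\lambda h})w_1(t_0)$ and
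$$\Delta(t_n+\theta)=(2e^{-\lambda\theta}-1)\Delta(t_n),\qquad n\ge1,\quad 0\le\theta\le h. \tag{12}$$
Multiply $\dot e+\alpha e=\Delta$ by $\sin(2\pi\theta/h)$ and integrate by parts over $h/2\le\theta\le h$. If $e^{-\lambda h/2}\le1/4$, this gives
$$(\alpha+2\pi/h)\int_{t_n}^{t_{n+1}}|e|\,dt\ge\frac h{2\pi}|\Delta(t_n)|.$$
Finally, $\sum_{n\ge1}|\Delta(t_n)|=\frac12e^{\lambda h}|\Delta(t_1)|$. ∎

*Remark 1:* Equation (12) holds exactly for the nonlinear robots in free motion, at any amplitude, if $s_i(0)=0$ and $\hat\vartheta_i(0)=\vartheta_i$. Take the gain $\lambda=2$ used in [1] and one message every 5 s. The mismatch then decays with a time constant of about 15 hours. If the $n$th holding time is $2\lambda^{-1}\ln(n+2)$, the product of the factors $1-2(n+2)^{-2}$ is positive. Thus a delay of order $\ln t$ already prevents synchronization.

## IV. Teleoperators With Finite-Dimensional Stations

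We next show that exponential growth cannot be removed by adding states, sensors, or transmitted signals. If the transfer matrices in (3) are rational, minimal realizations of the stations give
$$\dot x_i=A_ix_i+N_ix_j(\sigma_i(t))+F_if_i,\qquad q_i=P_ix_i. \tag{13}$$
Put $x=(x_1,x_2)\in\mathbb R^\nu$ and
$$A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad N=\begin{bmatrix}0&N_1\\N_2&0\end{bmatrix},\quad F=\begin{bmatrix}F_1\\0\end{bmatrix},\quad Q=\begin{bmatrix}-P_1&P_2\end{bmatrix}.$$
Under (A1), $\|e^{At}\|\le Ce^{-at}$ for some $a>0$.

*Theorem 2:* Every admissible, infinitely manipulable teleoperator with finite-dimensional stations satisfies
$$J(h)\ge c\,h\,e^{ah/(4\nu)}$$
for all sufficiently large $h$.

*Proof:* We first find a displaced equilibrium that a tap can reach. Since $\det(pI-A-N)=\det(pI-A)\det[I-L(p)]$, condition (A2) places all nonzero eigenvalues of $A+N$ in the open left half-plane.

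Let $\mathcal R$ be the controllable subspace of $(A+N,F)$. Without delay, every small vector in $\mathcal R$ equals $x(1)$ for some tap. By (A3) and the stability of $A$, the subsequent state is bounded. Hence $e^{(A+N)t}$ converges on $\mathcal R$ to a projection $\Pi$ onto the equilibria in $\mathcal R$, and $p\mathcal G(p)\to[P_1\ \ P_2]\Pi F$. This limit is nonzero because $\mathcal G$ has a pole at zero. Some tap therefore produces $x(1)=\bar x$ with
$$(A+N)\bar x=0,\qquad \bar q_1+\bar q_2\ne0,\qquad \bar q_i:=P_i\bar x_i.$$
The matrix $R=-A^{-1}N$ has zero diagonal blocks and fixes $\bar x$. It consequently exchanges $x^\circ=(\bar x_1,0)$ and $(0,\bar x_2)$.

Apply this tap with the following delays:

- On $[0,1)$, there is no delay.
- On $[1,h)$, $\sigma_1=1$ and $\sigma_2=0$.
- On $[nh,(n+1)h)$, $n\ge1$, $\sigma_1=\sigma_2=nh$.

During the second stage the master stays at $\bar x_1$ and the slave receives zero. Thus $x(h)=(\bar x_1,e^{A_2(h-1)}\bar x_2)$. Afterwards,
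$$x(nh+\theta)=U(\theta)x(nh),\qquad U(\theta)=R+e^{A\theta}(I-R).$$
Let $\bar U$ be the mean of $U$ on $[h/2,h]$, and let $\varepsilon=e^{-ah/2}$. The differences $\bar U-R$, $U(h)-R$, and $x(h)-x^\circ$ are all $O(\varepsilon)$.

Assume $J(h)<\infty$. The mean of $e$ over the second half of $[(n+1)h,(n+2)h]$ is $e_n=Q\bar UU(h)^nx(h)$, so $\sum_{n\ge0}|e_n|\le2J(h)/h$. The function $Z(\zeta)=\sum_{n\ge0}e_n\zeta^n$ is therefore bounded by $2J(h)/h$ in the unit disc. By analytic continuation,
$$Z(\zeta)=Q\bar U[I-\zeta U(h)]^{-1}x(h)$$
at every point of the disc where the inverse exists. Compare it with
$$Z_\infty(\zeta)=QR(I-\zeta R)^{-1}x^\circ=\frac{\bar q_2-\zeta\bar q_1}{1-\zeta^2}.$$

Take $\zeta=-1+\delta$ with $\delta=\varepsilon^{1/(2\nu)}$. Since $\det(I-\zeta R)$ is a nonzero polynomial of degree at most $\nu$, we have $\|(I-\zeta R)^{-1}\|\le C\delta^{-\nu}$ for large $h$. As $\varepsilon\delta^{-\nu}\to0$, the matrix $I-\zeta U(h)$ is also invertible, with a bound of the same order. The resolvent identity gives $Z-Z_\infty=O(\varepsilon\delta^{-2\nu})=O(1)$. Consequently,
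$$\frac{2J(h)}h\ge\frac{|\bar q_1+\bar q_2|}{2\delta}-C,$$
and $1/\delta=e^{ah/(4\nu)}$. ∎

Stability of the stations follows from a weak requirement on contact. The next lemma is an instance of a classical condition for delay-independent stability (see, e.g., [13]).

*Lemma 2:* Suppose that for each $i$ there is a load $f_i=-S_ix_i$, such as a spring and damper, for which (13) with $f_j=0$ is asymptotically stable under every constant delay. Then $A_1$ and $A_2$ are Hurwitz, so (A1) holds.

*Proof:* Let $A'$ be $A$ with $A_i$ replaced by $A_i-F_iS_i$, and let $\chi(p,\zeta)=\det(pI-A'-\zeta N)$. By assumption, $\chi(p,e^{-pT})\ne0$ for $\operatorname{Re}p\ge0$ and $T\ge0$. Letting $T\to\infty$, Hurwitz's theorem gives $\chi(p,0)\ne0$ for $\operatorname{Re}p>0$.

For $\omega\ne0$, the polynomial $\chi(\mathrm i\omega,\cdot)$ has no zero on the unit circle. It has none inside for large $|\omega|$, and hence none inside for any $\omega\ne0$. Since $\chi(0,1)\ne0$, Hurwitz's theorem gives the same conclusion at $\omega=0$. Thus $A'$, and with it the block $A_j$, is Hurwitz. ∎

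*Remark 2:* Neither manipulability nor (A1) can be omitted from Theorem 2. With $r_i=u_i/2$ in (7), the manipulability is finite. The unforced signals then contract by a fixed factor every $h+1$ time units, so $J(h)=O(h)$. With $r_1=\xi_1$ and $r_2=u_2$, the master ignores the slave and violates (A1). The degree is then one, and again $J(h)=O(h)$.

## V. Teleoperators With Arbitrary Memory

We now allow arbitrary integrable kernels. A delay of half a period reverses the sign of each message but leaves a round trip unchanged. It thereby turns the large common motion required by manipulability into a large position error. This is related to the reappearance of periodic solutions under changes of delay [14].

Let $W$ be the complex span of the vectors $(B_1*f_1)(t)$, over all taps and all $t\ge0$. Taking Fourier transforms for constant taps shows that $W$ contains the range of $B_1(\mathrm i\omega)$ for $|\omega|<2\pi$.

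*Lemma 3:* For an admissible teleoperator, all sufficiently large $T$, all $\omega>0$, and all $b\in W$,
$$\frac{|\sin(\omega T/4)|}{\omega}\,\Big|H(\mathrm i\omega,\zeta)[I-\zeta^2L(\mathrm i\omega)]^{-1}b\Big|\le CJ(T)|b|,\qquad\zeta=e^{-\mathrm i\omega T}. \tag{14}$$

*Proof:* Assume $J(T)<\infty$. It suffices to treat each member $b=(B_1*f_1)(t_0)$ of a fixed basis of $W$, with $T>2t_0$.

Apply the tap $f_1$ in two experiments. In the first, both delays equal $T$. The second is the same except that $\sigma_2=t_0$ on $[T/2,T)$. In both, the master receives zero until time $T$, so $y_1(t_0)=b$. The difference between the experiments is thus the response of the constant-delay loop to the signal $b\mathbf 1_{[T/2,T)}$ added to $u_2$.

The corresponding error has $\mathcal L_1$ norm at most $2J(T)$. For large $\operatorname{Re}p$, its Laplace transform is
$$H(p,e^{-pT})[I-e^{-2pT}L(p)]^{-1}b\int_{T/2}^Te^{-pt}dt.$$
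By (A2), analytic continuation and continuity extend this formula to $p=\mathrm i\omega$. There the integral has modulus $2|\sin(\omega T/4)|/\omega$. ∎

*Theorem 3:* Consider an admissible teleoperator.

1. If it is infinitely manipulable with degree $k$, then $J(h)\ge ch^{1+k}$ for all sufficiently large $h$.
2. If it has full degree one and $y_1\in\mathbb R^m$, then for some $h_0$,
$$\int_{h_0}^\infty\frac{h}{J(h)}\,dh<\infty. \tag{15}$$
In particular, $J(h)$ is not $O(h^2\ln h)$.

*Proof:* For part 1, use (14) with $T=h$ and $\omega=\pi/h$, letting $b$ run through the columns of $B_1(\mathrm i\omega)$. Here $\zeta=-1$, so (4) gives
$$J(h)\ge ch\,\|\mathcal G(\mathrm i\pi/h)-D_1(\mathrm i\pi/h)\|.$$
The claim follows because $D_1(p)$ is bounded.

For part 2, let $\varrho(p)$ be the spectral radius of $L(p)$. By (A2), $\varrho(\mathrm i\omega)\ne1$ for $\omega\ne0$. This function is continuous and tends to zero as $|\omega|\to\infty$, so $\varrho(\mathrm i\omega)<1$ for $\omega\ne0$.

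All matrices in (4) are now square. For small real $p>0$, the matrix $\mathcal G-D_1$ is invertible and
$$I-L(p)=B_1(p)[\mathcal G(p)-D_1(p)]^{-1}H(p,-1)=O(p). \tag{16}$$
Thus $L(0)=I$ and $1-\varrho(p)\le Cp$.

The functions $\|L^n\|^{1/n}$ are subharmonic in the right half-plane, continuous up to its boundary, and uniformly bounded. Applying Poisson's inequality and letting $n\to\infty$ gives
$$\frac1\pi\int_{-\infty}^\infty\frac{1-\varrho(\mathrm i\omega)}{p^2+\omega^2}\,d\omega\le\frac{1-\varrho(p)}p\le C.$$
The left side is positive and increases as $p\downarrow0$. Therefore
$$\int_0^\infty\frac{1-\varrho(\mathrm i\omega)}{\omega^2}\,d\omega<\infty, \tag{17}$$
and $1-\varrho(p)\ge cp$ for small $p>0$. The latter gives $|\det[I-L(p)]|\ge(cp)^m$. Taking determinants in (16) shows that $B_1(0)$ and $H(0,-1)$ are nonsingular. In particular, $W=\mathbb C^m$.

For small $\omega>0$, let $b$ be a unit eigenvector of $L(\mathrm i\omega)$ with eigenvalue $\varrho(\mathrm i\omega)e^{\mathrm i\varphi}$, where $|\varphi|\le\pi$. Since $L(0)=I$, we have $\varphi\to0$ as $\omega\to0$. Choose $T=(\pi+\varphi/2)/\omega\le4/\omega$. Then $\zeta^2=e^{-\mathrm i\varphi}$ and $\zeta\to-1$, so (14) yields
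$$J(4/\omega)\ge\frac{c}{\omega[1-\varrho(\mathrm i\omega)]}.$$
The substitution $h=4/\omega$ in (17) proves (15). ∎

*Remark 3:* Inequality (17) is a Bode-type constraint. The use of subharmonicity follows [15], and a related integral underlies string instability in vehicle platoons [16]. Here the constraint indicates which filter to use. Its tail mass must be integrable, and we should choose it to be only barely so.

## VI. Adaptive Control With Heavy-Tailed Memory

Fix $\beta\in(1,2]$, which suffices for all $\beta>1$. Define
$$\rho(t)=\frac1{(1+\kappa t)\ln^\beta(\mathrm e+\kappa t)},\qquad g_1=-\rho',\qquad g_2(t)=\lambda e^{-\lambda t}, \tag{18}$$
where $\kappa>0$ is chosen so that $\int_0^\infty\rho=1/\lambda$. The function $\rho$ is a product of positive, decreasing, convex functions and is therefore convex. Hence $g_1$ is a positive nonincreasing density with mean $1/\lambda$, and $\int_0^\infty\theta|g_1'(\theta)|\,d\theta=1$.

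We keep (7) and $r_2=u_2$. At the master, we set
$$r_1=\bar u+\dot{\bar u}/\lambda,\qquad \bar u(t)=\int_0^\infty g_1(\theta)u_1(t-\theta)\,d\theta. \tag{19}$$
No received signal is differentiated, since
$$\dot{\bar u}(t)=\int_0^\infty|g_1'(\theta)|\,[u_1(t)-u_1(t-\theta)]\,d\theta. \tag{20}$$
The controller uses no information about the delays. By (8), $w_1=\xi_1-\bar u$ satisfies (9). Thus (5), (10), and (11) remain valid with the densities (18).

Put $\gamma=(1+\beta)/2$ and
$$\ell=\frac{300h}{\rho(3h)},\qquad \psi(t)=\frac1{(1+t_+/\ell)\ln^\gamma(\mathrm e+t_+/\ell)}.$$
For large $h$, we have $\ell\le Ch^2\ln^\beta h$ and $\int_0^\infty\psi\le C\ell$.

The main estimate reads (5) as an average over a random walk into the past. It uses the standard maximal coupling of two distributions [17]. Its point is that two such walks meet regardless of how the delays displace them.

*Lemma 4:* For the densities (18) and all sufficiently large $h$, every free pair satisfies $\Omega(t)\le C\psi(t)$ on $\mathbb R$.

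*Proof:* Define
$$\Psi(t,t')=\min\Big\{1,\ \psi(\min\{t,t'\})\big(1+|t-t'|/\ell\big)\Big\}.$$
This equals one if either argument is negative. We will show that $|\xi_1(t)-\xi_1(t')|\le2\Psi(t,t')$.

*Step 1: Two estimates.* If $v\ge0$ and both $t,t'$ are within distance $\delta$ of $v$, then
$$\Psi(t,t')\le\psi(v)(1+84\delta/\ell)+\mathbf 1\{\delta>(\ell+v)/2\}. \tag{21}$$
To see this, note that $-\psi'(t)/\psi(t)\le3/(\ell+t)$ for $t>0$. For $\delta\le(\ell+v)/2$, it follows that
$$\frac{\psi(v-\delta)}{\psi(v)}\le e^{6\delta/(\ell+v)}\le\min\{21,\ 1+42\delta/\ell\}.$$
Multiplying by $1+2\delta/\ell$ gives (21).

Let $X_1,X_1'$ each have density $g_1$, with any joint distribution. Let $X_2$ be independent of them with density $g_2$, and put $X=X_1+X_1'+X_2$. A union bound gives, for $v\ge0$,
$$\mathbb P\Big(X>\frac{\ell+v}4\Big)\le\frac C{(\ell+v)\ln^\beta(\ell+v)}\le\frac{\epsilon\,\psi(v)}\ell, \tag{22}$$
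where $\epsilon=C(\ln\ell)^{\gamma-\beta}\to0$ as $h\to\infty$.

*Step 2: One round trip.* Fix $t^*>0$. Let $\Lambda\ge2$ be the least constant such that $|\xi_1(t)-\xi_1(t')|\le\Lambda\Psi(t,t')$ for all $t,t'\le t^*$. It is finite because $\Psi\ge\psi(t^*)$ there. Define the random time
$$\Theta(t)=\sigma_2(\sigma_1(t)-X_2)\in[t-X_2-2h,\ t-X_2].$$
For $t,t'\le t^*$, the input $u_1=\xi_2\circ\sigma_1$ satisfies
$$\begin{aligned}
|u_1(t)-\xi_1(t')|&\le\Lambda\,\mathbb E\,\Psi(\Theta(t),t'),\\
|u_1(t)-u_1(t')|&\le\Lambda\,\mathbb E\,\Psi(\Theta(t),\Theta(t')).
\end{aligned} \tag{23}$$
Indeed, $u_1(t)=\mathbb E\,\xi_1(\Theta(t))$ if $\sigma_1(t)\ge0$. If a relevant value of $\sigma_1$ is negative, the right side of (23) is $\Lambda\ge2$, and the inequality is trivial.

Set $S=X_1+X_2$ and $\eta=\frac12\mathbb E\min\{S,1\}>0$. For $0\le v\le t\le t^*$ and $d=t-v$, we claim that
$$|\xi_1(t)-\xi_1(v)|\le\Lambda\psi(v)\Big(1+\frac{d-\eta}\ell\Big). \tag{24}$$

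*Step 3: Distant times, $d\ge3h$.* Use $\xi_1(t)=\mathbb E\,u_1(t-X_1)$, and put $t''=\Theta(t-X_1)$. If $t''\ge v$, then $t''-v\le d-S$. Otherwise, $0<v-t''\le S-h$. Use the definition of $\Psi$ in the first case, and (21) and (22) in the second. This gives
$$\mathbb E\,\Psi(t'',v)\le\psi(v)\Big[1+\frac{\mathbb E(d-S)_++84\,\mathbb E(S-h)_++\epsilon}{\ell}\Big].$$
Since $d\ge1$, we have $\mathbb E(d-S)_+\le d-2\eta$. Since $S$ has finite mean, $84\,\mathbb E(S-h)_++\epsilon\le\eta$ for large $h$. Now (23) gives (24).

*Step 4: Nearby times, $d<3h$.* Because $g_1$ is nonincreasing, the densities of $t-X_1$ and $v-X_1'$ have common mass
$$\int_{-\infty}^vg_1(t-\theta)\,d\theta=\rho(d)\ge\rho(3h).$$
Couple them so that they coincide with this probability. That event contributes nothing to
$$\xi_1(t)-\xi_1(v)=\mathbb E[u_1(t-X_1)-u_1(v-X_1')].$$
On its complement, both $\Theta(t-X_1)$ and $\Theta(v-X_1')$ are within $3h+X$ of $v$. Since $3h\le\ell/4$, estimates (21)–(23) give
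$$|\xi_1(t)-\xi_1(v)|\le\Lambda\psi(v)\Big[1-\rho(3h)+\frac{252h+84\,\mathbb EX+\epsilon}\ell\Big].$$
As $\rho(3h)=300h/\ell$, the bracket is at most $1-\eta/\ell$ for large $h$. This proves (24) in the remaining case.

*Step 5: Conclusion.* Combining (24) with the trivial bound $|\xi_1(t)-\xi_1(v)|\le2$ gives
$$\Lambda\le\max\Big\{2,\ \Lambda\Big(1-\frac\eta{\ell+t^*}\Big)\Big\}.$$
Hence $\Lambda=2$ for every $t^*$. For $v\ge0$ and $t\in[v-h,v]$, we obtain $|\xi_1(t)-\xi_1(v)|\le C\psi(v)$ from (21). As in Step 2,
$$|\xi_2(t)-\xi_1(v)|\le2\,\mathbb E\,\Psi(\sigma_2(t-X_2),v)\le C\psi(v),$$
where we used (21) with $\delta=2h+X_2$, and (22). Thus $\Omega(v)\le C\psi(v)$. For $v<0$, we have $\Omega(v)\le2=2\psi(v)$. ∎

*Theorem 4:* The controller given by (7), (19), and $r_2=u_2$ has the following properties for the robots (1).

1. For any bounded delays, any initial states and estimates, any bounded initial data in the channel and filter, and any $f_1,f_2\in\mathcal L_2$, we have $q_1-q_2\to0$ and $\dot q_i\to0$.
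2. At every equilibrium under constant external torques,
$$f_1=-f_2=(\lambda\alpha/\lambda_{\mathcal M})K(q_1-q_2).$$
3. The linearization at a rest state with $\hat\vartheta_i=\vartheta_i$ is admissible and has full degree one, with the same $\mathcal G_0$ as the controller of [1]. For all sufficiently large $h$, it satisfies $|e(t)|\le C\psi(t)$ after every tap, and
$$J(h)\le Ch^2\ln^\beta h.$$

*Proof:* For part 1, enlarge $h$ if necessary so that Lemma 4 applies. Let
$$V_i=\tfrac12s_i^TM_is_i+\tfrac12(\hat\vartheta_i-\vartheta_i)^T\Gamma_i^{-1}(\hat\vartheta_i-\vartheta_i).$$
By (8) and Property 2,
$$\dot V_i\le-\tfrac12s_i^TKs_i+\tfrac12f_i^TK^{-1}f_i.$$
Hence $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta_i\in\mathcal L_\infty$. By (9), $w_i-s_i$ is a stable first-order filtering of $s_i$, so $w_i$ is bounded. If $\xi_i$ is set to zero at negative times, the initial data add to the forcing in (5) a bounded term that tends to zero. Lemmas 1 and 4 now exclude finite escape and show that $\Omega$ is bounded.

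Chaining windows of length $h$ shows that $|u_1(t)-u_1(t-\theta)|/(1+\theta)$ is bounded. Thus $\dot{\bar u}$ is bounded by (20). Both
$$\xi_1-r_1=w_1-\dot{\bar u}/\lambda\qquad\text{and}\qquad\xi_2-r_2=\xi_2-u_2$$
are therefore bounded. Rewrite the last equation of (7) as
$$\dot z_i=-\alpha z_i+(\lambda_{\mathcal M}-\alpha)s_i-\lambda(\xi_i-r_i). \tag{25}$$
It follows that $z_i$, $\dot z_i$, and $\dot q_i$ are bounded. By (8) and Properties 1 and 3, $\dot s_i\in\mathcal L_\infty+\mathcal L_2$. So $s_i$ is uniformly continuous, and being square-integrable it tends to zero.

Then $w_i\to0$, and $\Omega\to0$ by Lemma 1. Dominated convergence in (20) gives $\dot{\bar u}\to0$, so $\xi_i-r_i\to0$. Equation (25) gives $z_i\to0$ and hence $\dot q_i\to0$. Equation (9) gives $e\to0$.

For part 2, at an equilibrium $Y_i=0$ and $r_i=\alpha q_j$. The two equations in (8) reduce to $Ks_i=f_i$ and $\lambda_{\mathcal M}s_i=\lambda\alpha(q_i-q_j)$.

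For part 3, admissibility and (11) were verified in Sec. III. After a tap, $\bar w_n\le Ce^{-cn}$. Also $\psi(t-\theta)\le e^{3\theta/\ell}\psi(t)$ for $\theta\ge0$. For large $h$, Lemmas 1 and 4 therefore give $\Omega(t)\le C\psi(t)$, and (9) gives $|e(t)|\le C\psi(t)$. Integration yields $J(h)\le C\ell$. ∎

*Remark 4:* If the inertia is known and $\hat\vartheta_i$ is held at $\vartheta_i$, then $s_i$ decays exponentially after a tap in the nonlinear system. The bounds in part 3 then hold without linearization. We claim no uniform rate while incorrect estimates are still adapting.

## VII. Conclusion

We have determined how much the synchronization cost of the delay-independent teleoperator of [1] can be reduced within the admissible class. Its small-signal cost has order $he^{\lambda h}$, and every infinitely manipulable redesign with finite-dimensional stations remains exponential. Heavy-tailed memory reduces the growth to nearly quadratic without changing the static stiffness or the low-frequency manipulability. For full degree one and one master signal per joint, a cost $O(h^2\ln^\beta h)$ is attainable if and only if $\beta>1$.

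The lower bounds do not cover controllers that use clocks or time stamps, that are tuned to a known delay bound, or that have no linearization of the form (3). For additional transmitted signals, the optimal power of $h$ at degree one is still two, but we leave open whether the logarithmic factor can be removed.
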